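\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Nb}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\td}{\delta_{\square}^{\mathcal{T}}}
\newcommand{\nd}{\bar{\delta}}
\newcommand{\io}{_{\infty\to1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mis}{\operatorname{mis}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\gap}{\operatorname{gap}}
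\newcommand{\KL}{\operatorname{KL}}
\newcommand{\wlone}{$1$-\textsf{WL}}

\title{\textbf{Covering All Graphs: Tight covering numbers\\ for the Tree distance at every density}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fine-grained generalization bounds for message-passing graph neural networks (MPNNs) depend on the covering number of the set of graphs under the Tree distance. The growth of this number has remained open. Here, we determine it for all densities at once. For $n$-order graphs of maximum degree at most $d$, where $3\le d\le n$, the covering number $\cN$ at radius $\eps dn$ satisfies
\[
\log\log\cN=\Theta\Bigl(\min\bigl\{\log n,\ \eps^{-2}\log(en/d),\ e^{\Theta(1/\eps)}\bigr\}\Bigr).
\]
In particular, it is bounded in terms of $\eps$ alone. It is doubly exponential for dense graphs and triply exponential for sparse ones. The upper bound comes from a new regularity lemma that needs no density or pseudorandomness assumption: every reversible Markov chain is, up to spectral error $\eps$, fractionally isomorphic to a chain with $\exp\exp(O(1/\eps))$ states. This size is optimal already for subcubic graphs. As a consequence, we obtain the exact worst-case generalization rates of MPNNs that are Lipschitz in the Tree distance.
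\end{abstract}

\section{Introduction}

\emph{Message-passing graph neural networks} (MPNNs)~\citep{Gil} are the standard model for learning on graphs. They separate the same graphs as the \emph{$1$-dimensional Weisfeiler--Leman algorithm} (\wlone)~\citep{Mor19,Xu19}. By a theorem of \citet{Tin}, the \wlone{} fails on two graphs exactly when they are \emph{fractionally isomorphic}, that is, when their adjacency matrices satisfy $AS=SB$ for a doubly stochastic matrix $S$. The \emph{Tree distance}~\citep{Boe21} measures how far this equation is from being solvable, and so turns the \wlone{} into a notion of similarity.

\citet{Vas} built a generalization analysis of MPNNs on this distance. Their bounds are governed by the number of balls needed to cover the set of graphs. They showed that $m_n/(k+1)$ balls of radius $4k$ cover the $n$-order graphs, where $m_n$ is the number of \wlone{} classes. They asked whether this decay is tight and how the covering number depends on $n$. They also suggested that a metric as coarse as the \wlone{} should give smaller covers than the cut distance used by \citet{Lev}.

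For dense graphs, the weak regularity lemma~\citep{FK} gives a cover whose size does not depend on $n$. This is of no use for sparse graphs, since all of them are within $o(n^2)$ of the empty graph. For graphs of maximum degree $d$, the meaningful radius is $\eps dn$, and at this radius the weak regularity lemma is false. Lower bounds for the cut distance do not transfer either, since all $d$-regular graphs are at Tree distance zero from each other.

\paragraph{Present work} We determine the double logarithm of the covering number as a function of order, degree, and radius, up to absolute constants. Concretely,
\begin{enumerate}
\item we prove a regularity lemma up to fractional isomorphism that holds for all graphs, and we show that its doubly exponential number of parts is optimal (Theorem~\ref{thm:reg} and Corollary~\ref{cor:part}).
\item We prove matching upper and lower bounds on the covering number for all degrees $3\le d\le n$ (Theorem~\ref{thm:main}). For the set of all $n$-order graphs, we also determine its single logarithm at radii up to order $n^2/\sqrt{\log n}$ (Theorem~\ref{thm:dense}). This answers the tightness question of \citet{Vas}.
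\item We extend the upper bound to real-valued vertex features and to graphs without a degree bound (Propositions~\ref{prop:attr} and~\ref{prop:edges}).
\item We show that MPNNs that are Lipschitz in the Tree distance have worst-case generalization error $\Theta(1/\log\log\log N)$ on bounded-degree graphs and $\Theta(1/\sqrt{\log\log N})$ on dense graphs, given $N$ samples (Theorem~\ref{thm:gen}).
\end{enumerate}

\emph{Overall, the advantage of the Tree distance over the cut distance lies in sparse graphs. There it admits covers of bounded size, which the cut distance does not. On dense graphs, the two covering numbers have the same doubly exponential order.}

\subsection{Related work}

\paragraph{Generalization abilities of MPNNs} \citet{Mor23} tied the VC dimension of MPNNs to the number of \wlone{} classes. \citet{Vas} replaced this count by a covering number, using the robustness framework of \citet{XM}. \citet{Lev} covered dense attributed graphs by $\exp\exp(O(\eps^{-2}))$ balls in a cut distance. \citet{Rau} and \citet{Amr} derived generalization bounds from the compactness of optimal-transport metrics on computation trees. The latter work treats sparse and dense graphs together and leaves explicit covering bounds for its metrics open. We obtain such bounds, in both directions, for the Tree distance.

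\paragraph{Graph (pseudo-)distances} \citet{Boe21} showed that the Tree distance induces the topology of tree homomorphism densities, and \citet{Boe23} identified this topology with that of MPNN outputs. Both results concern dense graphs. \citet{Chu} compared computation trees of a fixed depth by optimal transport, which is equivalent to the Forest distance of \citet{Vas}. The Tree distance has no depth parameter.

\paragraph{Regularity lemmas} The weak regularity lemma uses $2^{O(\eps^{-2})}$ parts~\citep{FK}, which is optimal~\citep{CF}. Its sparse versions exclude dense spots~\citep{BR,Meh}, and so do not apply to bounded-degree graphs. For those, an argument of Alon gives a small graph with similar local statistics, without an explicit size bound~\citep[Section~19.1]{Lov}. \citet{GH} showed that partitions with nearly constant degrees between the parts need tower-type size. Our notion of approximation allows each vertex to be matched fractionally to many parts.

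\paragraph{Techniques} Several ingredients have known origins. Intertwining Markov chains by a stochastic kernel goes back to \citet{RP}. Averaging an approximate identity to make it nearly commute with an operator is an idea from operator algebras~\citep{Arv}. Our random trees resemble the neighbor sampling of \citet{Ham}. The middle term of our upper bound is the Frieze--Kannan argument with an entropy potential, as used by \citet{Fox}, \citet{MS}, and \citet{Meh}, and we claim no novelty for it.

\section{Background}\label{sec:bg}

\paragraph{Basic notations} Let $[n]\coloneqq\{1,\dots,n\}$. Logarithms are natural. The symbols $c,C,\eps_0,n_0$ denote positive absolute constants that may change between statements, and the constants in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ are absolute. The \emph{cut norm} of a matrix is $\|B\|_\square\coloneqq\max_{U,U'}|\sum_{x\in U,y\in U'}B_{xy}|$.

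\paragraph{Graphs and the Tree distance} Graphs are finite, simple, and undirected. Let $\cG_{n,d}$ be the set of unlabeled $n$-order graphs of maximum degree at most $d$, and let $\cG_n\coloneqq\cG_{n,n}$. With $A(G)$ the adjacency matrix, the Tree distance and its normalization on $\cG_{n,d}$ are
\[
\td(G,H)\coloneqq\min_{S\text{ doubly stochastic}}\|A(G)S-SA(H)\|_\square,
\qquad \nd(G,H)\coloneqq\frac{\td(G,H)}{dn}.
\]

\paragraph{Covering numbers} For a pseudo-metric space $(\cX,\rho)$, let $\cN(\cX,\rho,\eps)$ be the least number of closed $\eps$-balls covering $\cX$. A set with pairwise distances above $2\eps$ has at most this many points. A maximal set with pairwise distances above $\eps$ is an $\eps$-cover. We write
\[
\cN_{n,d}(\eps)\coloneqq\cN(\cG_{n,d},\nd,\eps).
\]

\paragraph{Chains} A \emph{chain} $(V,\mu,P)$ consists of a finite set $V$, a positive probability vector $\mu$, and a non-negative matrix $P$ with row sums at most one and $\mu(x)P(x,y)=\mu(y)P(y,x)$. Thus $P$ is a reversible Markov chain that may be killed, and it is a self-adjoint contraction of $L^2(\mu)$. We identify $G\in\cG_{n,d}$ with the chain given by $P=A(G)/d$ and uniform $\mu$.

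A \emph{Markov map} from $(V,\mu,P)$ to $(V',\mu',P')$ is a non-negative $V\times V'$ matrix $\Lambda$ with $\Lambda\one=\one$ and $\mu\Lambda=\mu'$. Its \emph{coupling} is $\mu(x)\Lambda(x,y)$. It acts as a contraction $L^p(\mu')\to L^p(\mu)$ for all $p\in[1,\infty]$. Products and Hilbert adjoints of Markov maps are Markov maps. Hence
\[
\Delta(P,P')\coloneqq\min_\Lambda\|P\Lambda-\Lambda P'\|\io,
\qquad\text{where}\quad
\|B\|\io\coloneqq\max_{|f|,|g|\le1}\langle f,Bg\rangle_\mu\le\|B\|_{2\to2},
\]
is a pseudo-metric on chains. Splitting $f$ and $g$ into positive and negative parts gives
\begin{equation}\label{eq:equiv}
\nd(G,H)\le\Delta(G,H)\le4\nd(G,H)\qquad\text{for }G,H\in\cG_{n,d}.
\end{equation}

\paragraph{Standard tools} Besides the inequalities of Hoeffding, Pinsker, and Efron--Stein, we use the following.
\begin{itemize}
\item \emph{Cotlar--Stein lemma}~\citep[Chapter~VII]{Ste}. If finitely many operators on a Hilbert space satisfy $\|B_s^*B_t\|,\|B_sB_t^*\|\le\gamma(s-t)^2$ with $\gamma\ge0$, then $\|\sum_tB_t\|\le\sum_{j\in\Zb}\gamma(j)$.
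\item \emph{Grothendieck's inequality}~\citep{Pis}. If $f$ and $g$ take values in a Euclidean unit ball, then $|\langle f,Bg\rangle_\mu|\le2\|B\|\io$.
\item \emph{Volume bound.} In an $m$-dimensional normed space, a ball of radius $R$ contains at most $(1+2R/\alpha)^m$ points with pairwise distances above $\alpha$.
\end{itemize}

\section{A regularity lemma for the Tree distance}\label{sec:reg}

Our first result approximates every labeled chain by one of bounded size.

\begin{theorem}\label{thm:reg}
Let $(V,\mu,P)$ be a chain with labels $\ell\colon V\to\Sigma$ in a finite set, and let $L\in\Nb$. There are a chain $(V',\mu',P')$ with labels $\ell'\colon V'\to\Sigma$ and a Markov map $\Lambda$ such that
\[
|V'|\le(|\Sigma|+1)^{4^L},\qquad\|P\Lambda-\Lambda P'\|_{2\to2}\le\frac{35}{L},
\]
and $\Lambda(x,y)=0$ whenever $\ell(x)\ne\ell'(y)$.
\end{theorem}

The theorem applies to normalized sum aggregation at any density. It also applies to mean aggregation on any graph without isolated vertices, where $P$ is the random walk and $\mu$ is proportional to the degree.

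The proof describes a vertex by a random unrolling tree with four children per node, whatever the degree. A single such tree is a noisy description. However, every statistic of the depth-$t$ tree, and its aggregate over the neighbors, can be estimated from the depth-$s$ tree with mean squared error $2^{t-s}$. This makes the commutators belonging to different depths almost orthogonal. Their sum stays bounded, so their average over $L$ depths is $O(1/L)$.

For graphs, we obtain an ordinary vertex partition. The \emph{quotient} $G/\cP$ of $G\in\cG_{n,d}$ by a partition $\cP$ is the chain on the parts with $\mu(U)=|U|/n$ and $P(U,U')=\one_U^\top A(G)\one_{U'}/(d|U|)$.

\begin{corollary}\label{cor:part}
Let $0<\eps\le\eps_0$. Every $G\in\cG_{n,d}$ has a partition $\cP$ into at most $\exp\exp(C/\eps)$ parts with $\Delta(G,G/\cP)\le\eps$. Conversely, for every $d\ge3$ there are $n$ and $G\in\cG_{n,d}$ such that every chain $P'$ with $\Delta(G,P')\le\eps$ has at least $\exp\exp(c/\eps)$ states.
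\end{corollary}

\section{Covering numbers of the set of graphs}\label{sec:cover}

\subsection{Unlabeled graphs}

The following is our main result.

\begin{theorem}\label{thm:main}
For all $n\ge n_0$, $3\le d\le n$, and $0<\eps\le\eps_0$,
\[
c\min\Bigl\{\log n,\frac{\log(en/d)}{\eps^2},e^{c/\eps}\Bigr\}
\le\log\log\cN_{n,d}(\eps)\le
C\min\Bigl\{\log n,\frac{\log(en/d)}{\eps^2},e^{C/\eps}\Bigr\}.
\]
The upper bound also holds for $n<n_0$.
\end{theorem}

Fix $\eps$ and let $n$ be large. At constant density, the covering number is $\exp\exp(\Theta(\eps^{-2}))$, so the cut-distance bound cannot be improved beyond the constant. As $d/n$ decreases, the double logarithm grows in proportion to $\log(en/d)$. It stops growing when $d/n$ is doubly exponentially small in $1/\eps$. From there down to $d=3$, the covering number is $\exp\exp\exp(\Theta(1/\eps))$.

The lower bound combines two constructions. The first stores words of length $T$ in a subcubic graph so that any letter can be read in $O(\log T)$ steps. The second adds vertices that each point to $k$ of the stored words. Every doubly stochastic matrix with normalized error well below $1/(\sqrt k+\log T)$ must respect both the words and the pointers.

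For the set of all graphs, the second construction gives a finer result.

\begin{theorem}\label{thm:dense}
For $n\ge n_0$ and $0<\rho\le cn^2/\sqrt{\log n}$,
\[
\log\cN(\cG_n,\td,\rho)=\Theta\bigl(\min\{n^2,\ n^5/\rho^2\}\bigr).
\]
\end{theorem}

Since $m_n=2^{\Theta(n^2)}$, the bound $m_n/(k+1)$ of \citet{Vas} has logarithm $\Theta(n^2)$ at all these radii. This order is correct up to radius $n^{3/2}$, and it is too large for $\rho\gg n^{3/2}$.

\subsection{Attributed graphs and unbounded degrees}

\citet{Vas} list explicit covering bounds for real-valued features as an open direction. Let the features $a_G(v)$ lie in a totally bounded metric space $(\cX,\operatorname{dist})$ of diameter at most one. We use their labeled Tree distance with both terms normalized,
\[
\widetilde\delta(G,H)\coloneqq\min_{S\text{ doubly stochastic}}\ \frac{\|A(G)S-SA(H)\|_\square}{dn}+\frac1n\sum_{u,v}S_{uv}\operatorname{dist}(a_G(u),a_H(v)).
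\]

\begin{proposition}\label{prop:attr}
For all $n,d\in\Nb$ and $0<\eps<1$, the set $\cG_{n,d}^\cX$ of graphs in $\cG_{n,d}$ with features in $\cX$ satisfies
\[
\log\log\cN(\cG^\cX_{n,d},\widetilde\delta,\eps)\le e^{C/\eps}\log\bigl(2\,\cN(\cX,\operatorname{dist},\eps/7)\bigr).
\]
\end{proposition}

When the degrees are heavy-tailed, $dn$ is much larger than the number of edges. At a radius proportional to the number of edges, the cover is still of quasi-polynomial size.

\begin{proposition}\label{prop:edges}
For $0<\eps<1$, the $n$-order graphs with exactly $m\ge1$ edges can be covered by $\exp\bigl((2+\log n)^{\exp(C/\eps)}\bigr)$ balls of $\td$-radius $\eps m$.
\end{proposition}

\section{Fine-grained generalization analysis of MPNNs}\label{sec:gen}

We first check that $dn$ is the right scale for MPNNs. Consider the layers and readout
\begin{equation}\label{eq:mpnn}
h_v^{(t)}\coloneqq\varphi_t\Bigl(h_v^{(t-1)},\frac1d\sum_{u\in N(v)}h_u^{(t-1)}\Bigr),
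\qquad h_G\coloneqq\frac1n\sum_{v\in V(G)}h_v^{(L)}.
\end{equation}
Here $h^{(0)}$ is a constant of norm at most one, and each $\varphi_t$ is $1$-Lipschitz for the Euclidean norms with values in a unit ball of any dimension. For $d=n$, equicontinuity of MPNNs in the Tree distance is due to \citet{Boe23} and \citet{Vas}. It holds at every density.

\begin{proposition}\label{prop:holder}
Every MPNN of the form~\eqref{eq:mpnn} satisfies $\|h_G-h_H\|_2\le C\,5^{L/2}\,\nd(G,H)^{1/2}$ for all $G,H\in\cG_{n,d}$.
\end{proposition}

Thus Theorem~\ref{thm:main} can be inserted into the robustness framework, and the resulting bounds are explicit and independent of order, degree, and width.

We next determine how much Lipschitz continuity in the Tree distance can guarantee. Let $\cH_{n,d}$ be the set of $1$-Lipschitz functions $(\cG_{n,d},\nd)\to[0,1]$. These functions are constant on \wlone{} classes and have a finite domain, so each is computed by some MPNN~\citep{Mor19,Xu19}. Let $\ell_{\mathrm{exp}}$ and $\ell_{\mathrm{emp}}$ be the expected and empirical values of the loss $|h(G)-y|$ for $N$ independent samples, and set
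\[
\gap_{n,d}(N)\coloneqq\sup\ \Eb\sup_{h\in\cH_{n,d}}|\ell_{\mathrm{exp}}(h)-\ell_{\mathrm{emp}}(h)|,
\]
where the outer supremum ranges over all distributions on $\cG_{n,d}\times[0,1]$.

\begin{theorem}\label{thm:gen}
For all $d\ge3$ and all $N$ above an absolute constant,
\[
\sup_{n\ge d}\gap_{n,d}(N)=\Theta\Bigl(\frac1{\log\log\log N}\Bigr)
\quad\text{and}\quad
\sup_{n\ge3}\gap_{n,n}(N)=\Theta\Bigl(\frac1{\sqrt{\log\log N}}\Bigr).
\]
\end{theorem}

\section{Limitations, possible road maps, and future work}

Our results are worst-case and asymptotic, and the constants $c$ and $C$ do not match. The lower bounds of Theorem~\ref{thm:gen} concern the class of all MPNNs that are Lipschitz in the Tree distance. Smaller classes, such as those of fixed depth with layer-wise norm bounds, may generalize faster. The theorem shows that a proof of this must use more than the Lipschitz property. We do not claim that Propositions~\ref{prop:attr} and~\ref{prop:edges} are tight, and we do not treat the Forest distance. It would also be interesting to know whether Theorem~\ref{thm:reg} has an analogue for the higher-dimensional Weisfeiler--Leman algorithms.

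\section{Conclusion}

Up to approximate fractional isomorphism, every graph has a summary of doubly exponential size, and no smaller size suffices in general. Together with two coding constructions, this determines the covering number of the Tree distance from subcubic to dense graphs. \emph{Covering arguments in this metric therefore apply at every density, and their best possible rates are now known.}

\begin{thebibliography}{99}\small
\bibitem[Amran et~al.(2026)]{Amr} O.~Amran, T.~Gilat, and R.~Levie. A graphop analysis of graph neural networks on sparse graphs: Generalization and universal approximation. arXiv:2602.08785, 2026.
\bibitem[Arveson(1977)]{Arv} W.~Arveson. Notes on extensions of $C^*$-algebras. \emph{Duke Math. J.}, 44, 1977.
\bibitem[B\"oker(2021)]{Boe21} J.~B\"oker. Graph similarity and homomorphism densities. In \emph{ICALP}, 2021.
\bibitem[B\"oker et~al.(2023)]{Boe23} J.~B\"oker, R.~Levie, N.~Huang, S.~Villar, and C.~Morris. Fine-grained expressivity of graph neural networks. In \emph{NeurIPS}, 2023.
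\bibitem[Bollob\'as and Riordan(2009)]{BR} B.~Bollob\'as and O.~Riordan. Metrics for sparse graphs. In \emph{Surveys in Combinatorics}, 2009.
\bibitem[Chuang and Jegelka(2022)]{Chu} C.-Y.~Chuang and S.~Jegelka. Tree Mover's Distance: Bridging graph metrics and stability of graph neural networks. In \emph{NeurIPS}, 2022.
\bibitem[Conlon and Fox(2012)]{CF} D.~Conlon and J.~Fox. Bounds for graph regularity and removal lemmas. \emph{Geom. Funct. Anal.}, 22, 2012.
\bibitem[Fox(2011)]{Fox} J.~Fox. A new proof of the graph removal lemma. \emph{Ann. of Math.}, 174, 2011.
\bibitem[Frieze and Kannan(1999)]{FK} A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 19, 1999.
\bibitem[Garbe and Hladk\'y(2024)]{GH} F.~Garbe and J.~Hladk\'y. A tower lower bound for the degree relaxation of the Regularity Lemma. arXiv:2410.05023, 2024.
\bibitem[Gilmer et~al.(2017)]{Gil} J.~Gilmer, S.~Schoenholz, P.~Riley, O.~Vinyals, and G.~Dahl. Neural message passing for quantum chemistry. In \emph{ICML}, 2017.
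\bibitem[Hamilton et~al.(2017)]{Ham} W.~Hamilton, R.~Ying, and J.~Leskovec. Inductive representation learning on large graphs. In \emph{NeurIPS}, 2017.
\bibitem[Levie(2023)]{Lev} R.~Levie. A graphon-signal analysis of graph neural networks. In \emph{NeurIPS}, 2023.
\bibitem[Lov\'asz(2012)]{Lov} L.~Lov\'asz. \emph{Large Networks and Graph Limits}. AMS, 2012.
\bibitem[Mehrdad(2026)]{Meh} B.~Mehrdad. An $L\log L$ theory of sparse graph convergence. arXiv:2611.02187, 2026.
\bibitem[Morris et~al.(2019)]{Mor19} C.~Morris, M.~Ritzert, M.~Fey, W.~Hamilton, J.~Lenssen, G.~Rattan, and M.~Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. In \emph{AAAI}, 2019.
\bibitem[Morris et~al.(2023)]{Mor23} C.~Morris, F.~Geerts, J.~T\"onshoff, and M.~Grohe. WL meet VC. In \emph{ICML}, 2023.
\bibitem[Moshkovitz and Shapira(2016)]{MS} G.~Moshkovitz and A.~Shapira. A sparse regular approximation lemma. arXiv:1610.02676, 2016.
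\bibitem[Pisier(2012)]{Pis} G.~Pisier. Grothendieck's theorem, past and present. \emph{Bull. Amer. Math. Soc.}, 49, 2012.
\bibitem[Rauchwerger et~al.(2024)]{Rau} L.~Rauchwerger, S.~Jegelka, and R.~Levie. Generalization, expressivity, and universality of graph neural networks on attributed graphs. arXiv:2411.05464, 2024.
\bibitem[Rogers and Pitman(1981)]{RP} L.~C.~G.~Rogers and J.~Pitman. Markov functions. \emph{Ann. Probab.}, 9, 1981.
\bibitem[Stein(1993)]{Ste} E.~M.~Stein. \emph{Harmonic Analysis}. Princeton University Press, 1993.
\bibitem[Tinhofer(1986)]{Tin} G.~Tinhofer. Graph isomorphism and theorems of Birkhoff type. \emph{Computing}, 36, 1986.
\bibitem[Vasileiou et~al.(2024)]{Vas} A.~Vasileiou, B.~Finkelshtein, F.~Geerts, R.~Levie, and C.~Morris. Covered Forest: Fine-grained generalization analysis of graph neural networks. arXiv:2412.07106, 2024.
\bibitem[Xu and Mannor(2012)]{XM} H.~Xu and S.~Mannor. Robustness and generalization. \emph{Mach. Learn.}, 86, 2012.
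\bibitem[Xu et~al.(2019)]{Xu19} K.~Xu, W.~Hu, J.~Leskovec, and S.~Jegelka. How powerful are graph neural networks? In \emph{ICLR}, 2019.
\end{thebibliography}

\appendix

\section{Missing proofs from Section~\ref{sec:reg}}\label{app:reg}

\paragraph{Sampled unrollings} Let $\Omega_0\coloneqq\Sigma$ and $\Omega_{t+1}\coloneqq\Omega_t^2\times(\Omega_t\cup\{\bot\})^2$. Since $|\Omega_{t+1}|+1\le(|\Omega_t|+1)^4$, we have $|\Omega_t|\le(|\Sigma|+1)^{4^t}$. For $x\in V$, we define a random element $\tau_t(x)$ of $\Omega_t$. Set $\tau_0(x)\coloneqq\ell(x)$. The four entries of $\tau_{t+1}(x)$ are independent.
\begin{itemize}
\item The first two are copies of $\tau_t(x)$.
\item The last two are \emph{neighbor samples}. Each picks $y$ with probability $P(x,y)$ and returns a fresh copy of $\tau_t(y)$. With the remaining probability, it returns $\bot$.
\end{itemize}
Let $\Lambda_t(x,\omega)\coloneqq\Pr[\tau_t(x)=\omega]$ and $\nu_t\coloneqq\mu\Lambda_t$, restricted to the support of $\nu_t$. Then $\Lambda_t\colon L^2(\nu_t)\to L^2(\mu)$ is a Markov map, and $\Lambda_t^*f$ is the conditional expectation of $f(x)$ given $\tau_t(x)$, for $x\sim\mu$. Set $S_t\coloneqq\Lambda_t\Lambda_t^*$. This is a self-adjoint Markov map with $0\preceq S_t\preceq I$. In this section, norms without a subscript are $L^2$ norms or $L^2$ operator norms.

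\begin{lemma}\label{lem:decay}
For $s>t$, both $\|(I-S_s)S_t\|$ and $\|(I-S_s)PS_t\|$ are at most $2^{-(s-t)/2}$.
\end{lemma}

\begin{proof}
Conditional expectation minimizes the mean squared error. So for all $f\in L^2(\mu)$ and every function $\hat f$ on $\Omega_s$,
\begin{equation}\label{eq:mse}
\|(I-S_s)f\|^2\le\langle f,(I-S_s)f\rangle=\|f\|^2-\|\Lambda_s^*f\|^2\le\Eb\bigl(f(x)-\hat f(\tau_s(x))\bigr)^2.
\end{equation}
Let $g\in L^2(\nu_t)$. Following the first two entries repeatedly, we find $2^{s-t}$ copies of $\tau_t(x)$ inside $\tau_s(x)$, independent given $x$. The average of $g$ over them has conditional mean $\Lambda_tg(x)$ and conditional variance at most $2^{t-s}\Lambda_t(g^2)(x)$. The $\mu$-mean of $\Lambda_t(g^2)$ is $\|g\|^2$. So~\eqref{eq:mse} gives $\|(I-S_s)\Lambda_tg\|^2\le2^{t-s}\|g\|^2$.

Likewise, $\tau_s(x)$ contains $2^{s-t-1}$ independent copies of $\tau_{t+1}(x)$, and hence $2^{s-t}$ independent neighbor samples. With $g(\bot)\coloneqq0$, the average of $g$ over these has conditional mean $P\Lambda_tg(x)$ and conditional variance at most $2^{t-s}P\Lambda_t(g^2)(x)$. Reversibility gives $\mu P\le\mu$, so the $\mu$-mean of $P\Lambda_t(g^2)$ is at most $\|g\|^2$. Thus $\|(I-S_s)P\Lambda_tg\|^2\le2^{t-s}\|g\|^2$. Both claims follow because $\|\Lambda_t^*\|\le1$.
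\end{proof}

\begin{lemma}\label{lem:comm}
The Markov map $S\coloneqq\frac1L\sum_{t=0}^{L-1}S_t$ satisfies $\|PS-SP\|\le32/L$.
\end{lemma}

\begin{proof}
Let $B_t\coloneqq(I-S_t)PS_t$. Then $\|B_t\|\le1$ and $PS_t-S_tP=B_t-B_t^*$. For $s>t$,
\begin{align*}
B_s^*B_t&=S_sP\,\bigl[(I-S_s)PS_t-(I-S_s)S_t\,PS_t\bigr],\\
B_sB_t^*&=\bigl[(I-S_s)PS_t-(I-S_s)P\,(I-S_s)S_t\bigr]\,P(I-S_t).
\end{align*}
By Lemma~\ref{lem:decay}, both have norm at most $2\cdot2^{-(s-t)/2}$. Taking adjoints covers the case $s<t$. The Cotlar--Stein lemma now gives
\[
\Bigl\|\sum_{t=0}^{L-1}B_t\Bigr\|\le1+2\sqrt2\sum_{j\ge1}2^{-j/4}<16.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Let $V'\subseteq\Omega_L$ be the support of $\mu'\coloneqq\nu_L$, and set $P'\coloneqq\Lambda_L^*P\Lambda_L$ and $\Lambda\coloneqq S\Lambda_L$. The matrix $P'$ is non-negative and self-adjoint on $L^2(\mu')$, and $P'\one\le\one$. So it defines a chain. We have
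\[
P\Lambda-\Lambda P'=(PS-SP)\Lambda_L+S(I-S_L)P\Lambda_L.
\]
The first term has norm at most $32/L$. For the second, Lemma~\ref{lem:decay} gives
\[
\|S(I-S_L)\|=\|(I-S_L)S\|\le\frac1L\sum_{j\ge1}2^{-j/2}<\frac3L.
\]
Finally, label each element of $\Omega_0$ by itself and each element of $\Omega_{t+1}$ by the label of its first entry. Then every $\Lambda_t$ vanishes on pairs with different labels, and hence so does $\Lambda$.
\end{proof}

Next we count small chains. For a chain whose states lie in a fixed set $\Omega$, define its \emph{signature} as $\sigma\coloneqq(\mu,W)$, where $W(x,y)\coloneqq\mu(x)P(x,y)$ and both are extended by zero to $\Omega$. We compare signatures in the entry-wise $1$-norm.

\begin{lemma}\label{lem:sig}
Two chains with signatures $\sigma,\sigma'$ admit a Markov map $\Lambda$ with $\|P\Lambda-\Lambda P'\|\io\le2\|\sigma-\sigma'\|_1$ whose coupling has mass $\|\mu-\mu'\|_1/2$ off the diagonal.
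\end{lemma}

\begin{proof}
Let $\Lambda$ correspond to a maximal coupling of $\mu$ and $\mu'$. Take $|f|,|g|\le1$, extended by zero to $\Omega$. Then $\|\Lambda g-g\|_{L^1(\mu)}\le\|\mu-\mu'\|_1$. Since $\sum_xW(x,y)\le\mu(y)$, the number $\langle f,P\Lambda g\rangle_\mu=f^\top W\Lambda g$ is within $\|\mu-\mu'\|_1$ of $f^\top Wg$. Symmetrically, $\langle f,\Lambda P'g\rangle_\mu=(\Lambda^*f)^\top W'g$ is within $\|\mu-\mu'\|_1$ of $f^\top W'g$. Lastly, $|f^\top(W-W')g|\le\|W-W'\|_1$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $0<\alpha<1$.
\begin{enumerate}
\item[(a)] If every member of a family of chains is within $\Delta$-distance $\alpha$ of a chain with at most $K$ states, then the family has a $4\alpha$-cover of size at most $(1+4/\alpha)^{2K^2}$.
\item[(b)] Every family of $\Sigma$-labeled chains has such a cover with $K=(|\Sigma|+1)^{4^{\lceil35/\alpha\rceil}}$. Moreover, each member has a Markov map to a center with error at most $4\alpha$ whose coupling puts mass at most $\alpha$ on pairs with different labels.
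\end{enumerate}
\end{lemma}

\begin{proof}
For (a), choose an approximating chain with states in $[K]$ for each member. Their signatures lie in a ball of radius $2$ in dimension $K+K^2\le2K^2$. Take a maximal subfamily whose chosen signatures have pairwise distances above $\alpha$. The volume bound limits its size. By Lemma~\ref{lem:sig}, every member is within $\alpha+2\alpha+\alpha$ of it.

For (b), use the approximating chains of Theorem~\ref{thm:reg}, whose states all lie in the same labeled set $\Omega_L$. The map to a center is a product of three Markov maps. The outer two preserve labels, and the middle one moves mass at most $\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:part}]
Let $L\coloneqq\lceil70/\eps\rceil$ and $K\coloneqq2^{4^L}$, and let $P'$ be the chain constructed for $G$ with a single label. Then $\Delta(G,P')\le\eps/2$. If $n<128K^4/\eps^2$, partition $G$ into singletons. Otherwise, draw $\tau_L(v)$ independently for all vertices, and let $\cP$ group the vertices by the outcome.

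Since $G$ has no loops, the expected signature of $G/\cP$ is the signature of $P'$. Redrawing one vertex changes each entry by at most $2/n$. So each entry has variance at most $2/n$ by the Efron--Stein inequality. Hence, for some outcome, the two signatures are within $2K^2\sqrt{2/n}\le\eps/4$. Lemma~\ref{lem:sig} gives $\Delta(P',G/\cP)\le\eps/2$.

For the converse, suppose that $K$ states suffice for all graphs in $\cG_{n,d}$. Then $\cN_{n,d}(4\eps)\le(1+4/\eps)^{2K^2}$ by Lemma~\ref{lem:count}(a) and~\eqref{eq:equiv}. For large $n$, the lower bound of Theorem~\ref{thm:main}, whose proof does not use this corollary, gives $\log\log\cN_{n,d}(4\eps)\ge ce^{c/(4\eps)}$. So $\log K\ge e^{\Omega(1/\eps)}$ when $\eps_0$ is small.
\end{proof}

\section{Missing proofs from Section~\ref{sec:cover}: upper bounds}

\begin{proof}[Upper bound in Theorem~\ref{thm:main}]
The first term follows from $|\cG_n|\le2^{n^2}$. The third follows from Lemma~\ref{lem:count}(b) with a single label and $\alpha=\eps/4$, together with~\eqref{eq:equiv}.

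For the second term, let $b\coloneqq\log(en/d)$ and $\alpha\coloneqq\eps/16$. Take $G\in\cG_{n,d}$ with adjacency matrix $A$ and $\beta dn/2$ edges. We may assume $0<\beta\le1$, since the empty graph is at distance zero from a one-state chain. Let $p\coloneqq A/(\beta dn)$, a distribution on $V(G)^2$, and let $u$ be the uniform distribution. For a partition $\cP$, let $E$ be the matrix that averages over its parts, and let $p_\cP\coloneqq EpE$. If $\cP'$ refines $\cP$, the chain rule for relative entropy gives
\[
\KL(p_\cP\|u)+\KL(p_{\cP'}\|p_\cP)=\KL(p_{\cP'}\|u)\le\KL(p\|u)=\log\frac{n}{\beta d}.
\]
Start with the trivial partition. While $\|A-EAE\|_\square>\alpha dn$, refine $\cP$ by two witnessing sets $U,U'$. Since $p_{\cP'}$ and $p$ give $U\times U'$ the same mass, Pinsker's inequality yields $\KL(p_{\cP'}\|p_\cP)>2\alpha^2/\beta^2$. So the process ends after at most $\beta^2\log(n/(\beta d))/(2\alpha^2)\le b/(2\alpha^2)$ steps, with at most $2^{b/\alpha^2}$ parts.

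Let $\Lambda$ be the Markov map sending each vertex to its part, and let $P=A/d$. Then $G/\cP$ has matrix $P'=\Lambda^*P\Lambda$, and $E=\Lambda\Lambda^*$. Hence $P\Lambda-\Lambda P'=(P-EPE)\Lambda$, and $\Delta(G,G/\cP)\le4\alpha$. Lemma~\ref{lem:count}(a) gives $\log\log\cN_{n,d}(\eps)=O(b/\eps^2)$.
\end{proof}

\begin{proof}[Upper bound in Theorem~\ref{thm:dense}]
We use the cut decomposition of \citet{FK}. Let $\alpha\coloneqq\rho/(2n^2)$ and start with $B=0$. While $\|A(G)-B\|_\square>\alpha n^2$, add $\pm\alpha\one_U\one_{U'}^\top$ to $B$, using a witnessing pair and its sign. Each step lowers the squared Frobenius norm of $A(G)-B$ by more than $\alpha^2n^2$, so there are at most $\alpha^{-2}$ steps. Thus $B$ takes at most $\exp(O(n/\alpha^2))$ values. Two graphs with the same $B$ have $\td\le\rho$, as witnessed by $S=I$. The bound $O(n^2)$ is trivial.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:attr}]
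Let $\alpha\coloneqq\eps/7$, let $\Sigma$ be a smallest $\alpha$-cover of $\cX$, and label each vertex by a point of $\Sigma$ nearest to its feature. Apply Lemma~\ref{lem:count}(b). The resulting Markov maps are doubly stochastic. For them, the first term of $\widetilde\delta$ is at most $4\alpha$, and the second is at most $2\alpha+\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:edges}]
Let $\alpha\coloneqq\eps/24$, and write $d_x$ for degrees and $D$ for the degree matrix. On the non-isolated vertices of each graph, consider the chain $P=D^{-1}A$, $\mu(x)=d_x/(2m)$, with labels $\lfloor\log_{1+\alpha}d_x\rfloor$. There are at most $1+2\alpha^{-1}\log n$ labels. So Lemma~\ref{lem:count}(b) gives a set of centers of the stated size. It remains to bound the Tree distance from a graph to its center, whose objects we mark with primes.

Let $\Lambda$ be the Markov map from the lemma. Obtain $\Lambda_0$ by setting to zero its entries between different labels. This removes coupling mass at most $\alpha$, so $\|P\Lambda_0-\Lambda_0P'\|\io\le6\alpha$. On the support of $\Lambda_0$, the degrees $d_x$ and $d_y$ are within a factor of $1+\alpha$. Therefore
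\[
A\Lambda_0-\Lambda_0A'=D(P\Lambda_0-\Lambda_0P')+(D\Lambda_0-\Lambda_0D')P'
\]
has cut norm at most $12\alpha m+2\alpha m$.

Since $\sum_xd_x\Lambda(x,y)=d_y$, the column sums of $\Lambda_0$ are at most $1+\alpha$. So $S_0\coloneqq\Lambda_0/(1+\alpha)$, extended by zeros to an $n\times n$ matrix, has all row and column sums at most one. Choose $R\ge0$ such that $S_0+R$ is doubly stochastic. The entries of $AR$ sum to
\[
2m-\sum_{x,y}d_xS_0(x,y)\le2m\Bigl(1-\frac{1-\alpha}{1+\alpha}\Bigr)\le4\alpha m.
\]
Similarly, the entries of $RA'$ sum to at most $2m(1-(1-\alpha)/(1+\alpha)^2)\le6\alpha m$. So the Tree distance is at most $24\alpha m$.
\end{proof}

\section{Missing proofs from Section~\ref{sec:cover}: lower bounds}

\subsection{What an approximate fractional isomorphism preserves}

Let $s\in\Nb$, and let $G,G'$ be $n$-order graphs of maximum degree at most $68s$. Let $S$ attain $\td(G,G')$, and set
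\begin{equation}\label{eq:eta}
A\coloneqq A(G)/s,\qquad A'\coloneqq A(G')/s,\qquad
\eta\coloneqq\|AS-SA'\|\io\le\frac{4\td(G,G')}{sn}.
\end{equation}
Norms and inner products refer to the uniform distribution. Let $(X,Y)$ be a random pair of vertices with law $S/n$. Sets and matrices come in pairs, with the primed one belonging to $G'$. Define their \emph{mismatch} and \emph{defect} by
\[
\mis(U)\coloneqq\Pr[\one_U(X)\ne\one_{U'}(Y)]=\|\one_U-S\one_{U'}\|_1,
\qquad\df(B)\coloneqq\|BS-SB'\|\io.
\]
The mismatch of a Boolean combination of sets is at most the sum of their mismatches. Let $\Pi_U$ be the diagonal projection onto $U$.

\begin{lemma}\label{lem:calc}
The following hold.
\begin{enumerate}
\item[(a)] $\df(\Pi_U)\le\mis(U)$.
\item[(b)] If $B_1,B_1',B_2,B_2'$ are non-negative with row and column sums at most $R$, then $\df(B_1B_2)\le R(\df(B_1)+\df(B_2))$.
\item[(c)] If $B,B'$ are non-negative with row and column sums at most one, $B\one_U=\one_Z$, and $B'\one_{U'}=\one_{Z'}$, then $\mis(Z)\le\mis(U)+\df(B)$.
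\item[(d)] $\Eb\bigl(A\one_U(X)-A'\one_{U'}(Y)\bigr)^2=O(\eta+\mis(U))$.
\end{enumerate}
\end{lemma}

\begin{proof}
The entries of $\Pi_US-S\Pi_{U'}$ are $S_{xy}(\one_U(x)-\one_{U'}(y))$, which gives (a). Parts (b) and (c) follow from
\begin{align*}
B_1B_2S-SB_1'B_2'&=B_1(B_2S-SB_2')+(B_1S-SB_1')B_2',\\
B\one_U-SB'\one_{U'}&=B(\one_U-S\one_{U'})+(BS-SB')\one_{U'}.
\end{align*}
For (d), let $f\coloneqq A\one_U$ and $f'\coloneqq A'\one_{U'}$, both with values in $[0,68]$. The last identity gives $\|f-Sf'\|_1\le68\mis(U)+\eta$. Since $A$ and $A'$ are symmetric, the same bound holds for $\|f'-S^\top f\|_1$. Now use
\[
\Eb(f(X)-f'(Y))^2=\langle f,f-Sf'\rangle+\langle f',f'-S^\top f\rangle.\qedhere
\]
\end{proof}

We also need three codes of Gilbert--Varshamov type.

\begin{lemma}\label{lem:codes}
Let $T,M,k\in\Nb$, and let $q,Q\ge16$ be integers.
\begin{enumerate}
\item[(a)] There are at least $e^{T/8}/T$ words in $\{0,1\}^{\Zb_T}$ such that any cyclic shifts of two distinct words differ in at least $T/4$ positions.
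\item[(b)] There are at least $Q^{M/4}$ words in $[Q]^M$ that pairwise agree in at most $M/2$ positions.
\item[(c)] There are at least $q^{k/4-1}$ words in $\Zb_q^k$ such that $z+a\one$ and $z'+a'\one$ agree in at most $k/2$ positions for all distinct words $z,z'$ and all $a,a'\in\Zb_q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose words greedily. In (a), each chosen word excludes a fraction at most $Te^{-T/8}$ of all words, by Hoeffding's inequality. In (b), it excludes a fraction at most $2^MQ^{-M/2}\le Q^{-M/4}$. In (c), it excludes a fraction at most $q\cdot q^{-k/4}$.
\end{proof}

From now on, $T\ge T_0$ is odd and $q\coloneqq\lceil e^{T/16}\rceil$. Here $T_0$ is an odd absolute constant, so large that $q\ge16$, $16q\le e^{T/8}/T$, and $414qT\le e^T$ for all $T\ge T_0$. Fix a code $\mathcal C$ of $16q$ words as in Lemma~\ref{lem:codes}(a).

\subsection{Storing words in subcubic graphs}

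For $x\in\mathcal C$, define a graph $\Gamma(x)$ as follows.
\begin{enumerate}
\item For each \emph{position} $j\in\Zb_T$, take an $8$-cycle with vertices $t_1(j),p_1(j),\dots,t_4(j),p_4(j)$, in this order.
\item Attach a path with $i$ new vertices to $t_i(j)$ for $i\in[3]$, and a path with $4+x_j$ new vertices to $t_4(j)$.
\item Add the edges $p_1(j)p_2(j+1)$ and $p_3(j)p_4(2j)$.
\end{enumerate}
Since $T$ is odd, all cycle vertices have degree three. The other vertices have degree one or two, and there are at most $19T$ vertices in total.

A \emph{skeleton} arises from a disjoint union of graphs $\Gamma(x)$, repetitions allowed, by replacing each vertex with a \emph{block} of $s$ vertices and each edge with a complete bipartite graph. A \emph{hub} is a vertex in the block of some $t_4(j)$. Its \emph{word} is the word $x$ of its component.

\begin{lemma}\label{lem:read}
If the induced subgraphs $G[W]$ and $G'[W']$ are skeletons, then
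\[
\Pr[X\text{ is a hub, and }Y\text{ is not a hub with the same word}]=O\bigl((\eta+\mis(W))\log T\bigr).
\]
\end{lemma}

\begin{proof}
Let $\gamma\coloneqq\eta+\mis(W)$.

\emph{Recognizing roles.} If $Z\subseteq W$ and $Z'\subseteq W'$ are unions of blocks, then $A\one_Z$ is integer-valued on $W$, and $A'\one_{Z'}$ on $W'$. By Lemma~\ref{lem:calc}(d), each set $\{v\in W\mid A\one_Z(v)=i\}$ therefore has mismatch $O(\gamma+\mis(Z))$. So every set obtained from $W$ by a bounded number of such steps and Boolean operations has mismatch $O(\gamma)$.

We describe some of these sets in terms of the underlying subcubic graph. Let $F_1$ be the set of leaves. For $i\in[4]$, let $F_{i+1}$ be the set of degree-two vertices outside $F_1\cup\dots\cup F_i$ with a neighbor in $F_i$. For $i\in[5]$, let $E_i$ be the set of degree-three vertices with a neighbor in $F_i$. Then $E_1,E_2,E_3$ consist of the vertices with roles $t_1,t_2,t_3$, respectively. The hubs form $E_4\cup E_5$, and $E_5$ consists of the hubs at positions $j$ with $x_j=1$. The vertices with role $p_i$ are those adjacent to both roles $t_i$ and $t_{i+1}$, with indices modulo four. Hence $E_5$ and all eight roles have mismatch $O(\gamma)$.

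\emph{Moving between positions.} Consider the sequences of roles
\[
(t_4,p_4,t_1,p_1,p_2,t_3,p_3,t_4),\qquad(t_4,p_3,p_4,t_4),\qquad(t_4,p_4,p_3,t_4).
\]
In $\Gamma(x)$, the edges between two consecutive roles form a perfect matching. Following these matchings sends position $j$ to $j+1$, $2j$, and $j/2$, respectively. To a sequence $(r_0,\dots,r_m)$, associate the matrix $\Pi_{r_0}A\Pi_{r_1}\cdots A\Pi_{r_m}$. Applied to a function, it returns at each hub the average over the hub block reached by the move, and zero at all other vertices. So its row and column sums are at most one. By Lemma~\ref{lem:calc}(a) and (b), its defect is $O(\gamma)$.

Halving, translating by $u$, and doubling gives the translation by $2u$. Hence the translation by any $u\in[T]$ is a composition of $O(\log T)$ of the three moves. This is the familiar distortion in the Baumslag--Solitar group $BS(1,2)$. By Lemma~\ref{lem:calc}(b) with $R=1$, the corresponding product $B_u$ has defect $O(\gamma\log T)$.

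\emph{Reading letters.} The vector $B_u\one_{E_5}$ is the indicator of the set $Z_u$ of hubs whose position $j$ and word $x$ satisfy $x_{j+u}=1$. By Lemma~\ref{lem:calc}(c), $\mis(Z_u)=O(\gamma\log T)$. If $X$ and $Y$ are hubs with different words, then $\one_{Z_u}(X)\ne\one_{Z_u'}(Y)$ for at least $T/4$ values of $u$. Averaging over $u$ shows that this event has probability $O(\gamma\log T)$. The event that $X$ is a hub and $Y$ is not has probability $O(\gamma)$.
\end{proof}

\begin{proposition}\label{prop:sparse}
If $3\le d\le ne^{-T}$, then $\cG_{n,d}$ contains at least $2^q$ graphs with pairwise distance $\nd\ge c/\log T$.
\end{proposition}

\begin{proof}
Let $s\coloneqq\lfloor d/3\rfloor\ge d/5$ and $J\coloneqq\lfloor n/(19qTs)\rfloor\ge1$. Enumerate $\mathcal C$ as $x^{a,i}$ with $a\in[q]$ and $i\in[16]$. Lemma~\ref{lem:codes}(b) gives $2^q$ words $\omega\in[16]^q$ that pairwise differ in at least half of the positions. Let $G_\omega$ be the skeleton built from $J$ copies of each $\Gamma(x^{a,\omega_a})$, padded with isolated vertices to order $n$. It has $JqTs\ge n/38$ hubs.

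Take two of these graphs, and let $W,W'$ be their sets of non-isolated vertices. Lemma~\ref{lem:calc}(d), applied to the full vertex sets, gives $\mis(W)=O(\eta)$. At least half of the hubs of the first graph have a word that does not occur in the second. By Lemma~\ref{lem:read}, $1/76=O(\eta\log T)$. The claim follows from~\eqref{eq:eta}.
\end{proof}

\subsection{Adding pointers}

\begin{proposition}\label{prop:pointer}
Let $k=r^4$ for an integer $r\ge2$, and let $M\le q^{k/16}$ be a positive integer. Let $s$ be a positive multiple of both $k$ and $M$ with $68s\le d$ and $e^Ts\le n$. Then $\cG_{n,d}$ contains at least $\exp(kTM/1024)$ graphs with pairwise distance
\[
\nd\ge\frac{c\,s/d}{\sqrt k+\log T}.
\]
\end{proposition}

\begin{proof}
Let $Q\coloneqq\lceil q^{k/16}\rceil\ge16$. Since $k\ge16$, we have $MQ\le2q^{k/8}\le q^{k/4-1}$. So we can take distinct words $z^{l,o}\in\Zb_q^k$, for $l\in[M]$ and $o\in[Q]$, from Lemma~\ref{lem:codes}(c). We index their coordinates by $i=(i_1,\dots,i_4)\in[r]^4$. Lemma~\ref{lem:codes}(b) gives at least $Q^{M/4}\ge\exp(kTM/1024)$ words $\omega\in[Q]^M$ that pairwise differ in at least half of the positions. We build a graph $G_\omega$ for each of them.

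\emph{Construction.} Let $J\coloneqq\lfloor n/(414qTs)\rfloor\ge1$, and fix distinct words $x^a\in\mathcal C$ for $a\in\Zb_q$.
\begin{enumerate}
\item Take the skeleton built from $J$ copies of each $\Gamma(x^a)$. Its hub blocks are $U(a,y)$, where $y\in\Zb_T\times[J]$ records the position and the copy. Split each hub block into $k$ equal cells indexed by $i\in[r]^4$. A hub in cell $i$ of $U(a,y)$ has \emph{class} $(a,i)$.
\item For each $(a,y)$ and $g\in[4]$, add a \emph{ruler} block $R_g(a,y)$ of $s$ vertices. Join every hub in cell $i$ of $U(a,y)$ to the first $i_gs/r$ vertices of $R_g(a,y)$.
\item For each $(a,y)$, add a block of $s$ \emph{pointers}, split into $M$ equal cells. A pointer in cell $l$ has \emph{address} $z\coloneqq z^{l,\omega_l}+a\one$. For every $i\in[r]^4$, join it to all of cell $i$ of $U(z_i,y)$.
\item Give the skeleton blocks \emph{kind} $1$, the blocks $R_g(a,y)$ kind $g+1$, and the pointer blocks kind $6$. Join each block of kind $\kappa$ completely to $10\kappa s$ new vertices of its own. Pad with isolated vertices to order $n$.
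\end{enumerate}
Each pair $(a,y)$ accounts for at most $(19\cdot11+21+31+41+51+61)s=414s$ vertices, so the padding is possible. The hubs and the pointers each make up a fraction $\beta\coloneqq JqTs/n\ge1/828$ of the vertices.

Every pointer has exactly $s$ hub neighbors, and no vertex has more. Every hub has exactly $s$ pointer neighbors. Indeed, for a hub of class $(a',i)$ and each $l\in[M]$, exactly one $a$ solves $z_i^{l,\omega_l}+a=a'$. So all degrees are at most $8s$ before step~4. Afterwards, a vertex of kind $\kappa$ has degree in $[10\kappa s,(10\kappa+8)s]$, and all remaining vertices have degree at most $s$. In particular, $G_\omega\in\cG_{n,d}$.

\emph{Classes are preserved.} Let $G=G_\omega$ and $G'=G_{\omega'}$ with $\omega\ne\omega'$. The above degree ranges are at least $2s$ apart. By Lemma~\ref{lem:calc}(d) for the full vertex sets, every kind has mismatch $O(\eta)$. Let $R_g$ be the set of vertices of kind $g+1$. At a hub of class $(a,i)$, we have $A\one_{R_g}=i_g/r$. By Lemma~\ref{lem:calc}(d) and Markov's inequality, $X$ and $Y$ are hubs with different cell indices with probability $O(r^2\eta)$. Together with Lemma~\ref{lem:read}, this gives
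\begin{equation}\label{eq:theta}
\theta\coloneqq\Pr[X\text{ is a hub, and }Y\text{ is not a hub of the same class}]=O\bigl(\eta(\sqrt k+\log T)\bigr).
\end{equation}

\emph{Addresses are not preserved.} Let $e_{a,i}$ be orthonormal vectors indexed by the classes. For a pointer $v$ of $G$ with address $z$, set $f(v)\coloneqq k^{-1/2}\sum_ie_{z_i,i}$. For a hub $w$ of $G'$ of class $(a,i)$, set $f'(w)\coloneqq e_{a,i}$. Both functions vanish elsewhere. By Grothendieck's inequality,
\begin{equation}\label{eq:groth}
\Eb\langle Af(X),f'(Y)\rangle-\Eb\langle f(X),A'f'(Y)\rangle=\langle f,(AS-SA')f'\rangle\le2\eta.
\end{equation}
All vectors here have non-negative coordinates. If $X$ is a hub of class $(a,i)$, then all its $s$ pointer neighbors have $z_i=a$, so coordinate $(a,i)$ of $Af(X)$ equals $k^{-1/2}$. Hence the first expectation is at least $k^{-1/2}(\beta-\theta)$.

For the second, the coordinates of $A'f'(Y)$ sum to at most one. So $\langle f(X),A'f'(Y)\rangle$ is at most $k^{-1/2}$, and it vanishes unless $X$ is a pointer. If $X$ and $Y$ are both pointers, it equals $k^{-3/2}$ times the number of positions in which their addresses agree. If, in addition, $X$ lies in a cell $l$ with $\omega_l\ne\omega'_l$, then the word $z^{l,\omega_l}$ is not used in $G'$, and this number is at most $k/2$. This event has probability at least $\beta/2-O(\eta)$. So the second expectation is at most $k^{-1/2}(3\beta/4+O(\eta))$.

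Substituting into~\eqref{eq:groth} gives $\beta/4\le\theta+O(\eta\sqrt k)$. By~\eqref{eq:theta}, $\eta=\Omega(1/(\sqrt k+\log T))$. The claim follows from~\eqref{eq:eta}.
\end{proof}

\subsection{Choosing the parameters}

In both proofs below, we first fix a sufficiently small absolute constant $\lambda>0$, depending on $T_0$ and on the constants in Propositions~\ref{prop:sparse} and~\ref{prop:pointer}. The constants in the theorems are chosen afterwards.

\begin{proof}[Lower bound in Theorem~\ref{thm:main}]
Let $b\coloneqq\log(en/d)\ge1$ and $\Phi\coloneqq\min\{\log n,\ b/\eps^2,\ e^{\lambda/\eps}\}$. By the choice of $n_0$ and $\eps_0$, we may assume that $\Phi$ exceeds any given constant. It suffices to find $\exp\exp(\Omega(\Phi))$ graphs with pairwise distances above $2\eps$.

\emph{Case 1: $\lambda\Phi<16b$.} Let $T$ be the largest odd integer not exceeding $\lambda\Phi/16-1$. Then $T_0\le T\le\log(n/d)$ and $\log T\le\log\Phi\le\lambda/\eps$. Proposition~\ref{prop:sparse} gives $2^q$ graphs with pairwise distance at least $c\eps/\lambda>2\eps$. Moreover, $\log\log2^q\ge T/16-1=\Omega(\Phi)$.

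\emph{Case 2: $\lambda\Phi\ge16b$.} Let $T$ be the largest odd integer not exceeding $T_0+b$, so that $\max\{T_0,b\}\le T\le(T_0+1)b$. Let $k$ be the largest fourth power not exceeding $\lambda\Phi/b$, so that $k\ge16$ and $k\ge\lambda\Phi/(16b)$. Set $M\coloneqq\lfloor q^{k/16}\rfloor$. Then
\[
k\le\log n,\qquad M\le e^{kT}\le n^{\lambda(T_0+1)}\le n^{1/4},\qquad d=ne^{1-b}\ge n^{3/4}.
\]
Let $s$ be the largest multiple of $kM$ not exceeding $e^{-T_0-1}d$. For $n\ge n_0$, we have $s\ge e^{-T_0-1}d/2$. Also $68s\le d$ and $e^Ts\le e^{b-1}d=n$, so Proposition~\ref{prop:pointer} applies. Since $k\le\lambda/\eps^2$ and $b\le\Phi\le e^{\lambda/\eps}$,
\[
\sqrt k+\log T\le\frac{\sqrt\lambda+\lambda}{\eps}+\log(T_0+1).
\]
Hence the pairwise distances exceed $2\eps$ when $\lambda$ and $\eps_0$ are small. The double logarithm of the number of graphs is at least
\[
\log M-7\ge kT/256-8\ge\lambda\Phi/4096-8.\qedhere
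\]
\end{proof}

\begin{proof}[Lower bound in Theorem~\ref{thm:dense}]
Let $\eps\coloneqq\rho/n^2$, $d\coloneqq n$, and $T\coloneqq T_0$. Let $k$ be the largest fourth power not exceeding $\lambda\min\{\eps^{-2},n\}$. Since $\eps\le c/\sqrt{\log n}$ with $c$ small, and $n\ge n_0$, we have
\[
k\ge\frac{\lambda}{16}\min\{\eps^{-2},n\}\ge16\log n.
\]
Let $s$ be the largest multiple of $k$ not exceeding $e^{-T_0}n$. Since $k\le\lambda n\le e^{-T_0}n$, we have $s\ge e^{-T_0}n/2$. Set $M\coloneqq s$, so that $M\le n\le q^{k/16}$. Proposition~\ref{prop:pointer} gives $\exp(\Omega(kn))$ graphs with pairwise distance $\nd=\Omega(k^{-1/2})$, which exceeds $2\eps$ for small $\lambda$. Finally, $kn=\Omega(\min\{n^5/\rho^2,n^2\})$.
\end{proof}

\section{Missing proofs from Section~\ref{sec:gen}}

\begin{proof}[Proof of Proposition~\ref{prop:holder}]
Let $P\coloneqq A(G)/d$ and $P'\coloneqq A(H)/d$. Let $S$ attain $\eta\coloneqq\Delta(G,H)\le4\nd(G,H)$, and let $(X,Y)$ have law $S/n$. For pairs $F=(f,f')$ and $\tilde F=(g,g')$ of vector-valued functions on $V(G)$ and $V(H)$, write $PF\coloneqq(Pf,P'f')$ and
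\[
\cE(F,\tilde F)\coloneqq\Eb\langle f(X)-f'(Y),\,g(X)-g'(Y)\rangle.
\]
This bilinear form is positive semidefinite, and
\[
\cE(PF,\tilde F)-\cE(F,P\tilde F)=\langle g,(PS-SP')f'\rangle-\langle f,(PS-SP')g'\rangle.
\]
If all functions take values in the unit ball, the right-hand side is at most $4\eta$ in absolute value, by Grothendieck's inequality. Since $P$ preserves this property, such a pair $F$ satisfies $|\cE(P^iF,P^jF)-\cE(F,P^{i+j}F)|\le4i\eta$.

Write $\sqrt{4-z^2}=\sum_ja_jz^j$. The radius of convergence is $2$, so $\sum_j(1+j)|a_j|<\infty$. With $R\coloneqq\sum_ja_jP^j$, we get
\[
0\le\cE(RF,RF)\le\cE(F,(4I-P^2)F)+O(\eta)\le4\cE(F,F)-\cE(PF,PF)+O(\eta).
\]
Let $F_t$ be the pair of layer-$t$ features, and let $e_t\coloneqq\cE(F_t,F_t)$. Then $e_0=0$. Since $\varphi_t$ is $1$-Lipschitz,
\[
e_t\le e_{t-1}+\cE(PF_{t-1},PF_{t-1})\le5e_{t-1}+O(\eta).
\]
By Jensen's inequality, $\|h_G-h_H\|_2^2\le e_L=O(5^L\eta)$.
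\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
For the upper bounds, we follow the robustness argument of \citet{XM}. Partition $\cG_{n,d}$ into $\cN_{n,d}(\eps)$ sets of diameter at most $2\eps$, and $[0,1]$ into $\lceil1/\eps\rceil$ intervals of length at most $\eps$. This gives $K\coloneqq\cN_{n,d}(\eps)\lceil1/\eps\rceil$ product cells. On each cell, the loss of any $h\in\cH_{n,d}$ varies by at most $3\eps$. The expected $1$-norm distance between the true and the empirical cell frequencies is at most $\sqrt{K/N}$. Hence
\[
\gap_{n,d}(N)\le3\eps+\sqrt{K/N}.
\]
Take $\eps=2C/\log\log\log N$ for general $d$, and $\eps=\sqrt{2C/\log\log N}$ for $d=n$, with $C$ from Theorem~\ref{thm:main}. In both cases $K=N^{o(1)}$ uniformly in $n$ and $d$, and the upper bounds follow.

For the lower bounds, suppose that $\cN_{n,d}(\eps)\ge2N$ for some $\eps\le1$. Then there are $2N$ graphs with pairwise distances above $\eps$. Take the uniform distribution on them, with target $y=0$. Given a sample, let $h(G)$ be the minimum of $\eps$ and the $\nd$-distance from $G$ to the sampled graphs. Then $h\in\cH_{n,d}$, $\ell_{\mathrm{emp}}(h)=0$, and $\ell_{\mathrm{exp}}(h)\ge\eps/2$. So $\gap_{n,d}(N)\ge\eps/2$. By Theorem~\ref{thm:main}, the assumption holds for all large $n$ with $\eps=c/(2\log\log\log N)$ when $d$ is fixed, and with $\eps=\sqrt{c/(2\log\log N)}$ when $d=n$.
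\end{proof}

\end{document}
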